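# Mixture Reduction of Hidden Markov Generators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many hidden mechanisms produce the same family of observable processes. Ay and Crutchfield shrink such a generator until no two states can be merged, but the result may keep a continuum of states where two suffice. We instead remove states that can be imitated by mixtures of other states. Outputs lie in a Polish space throughout. If the alphabet is countable or the state space is standard Borel, then for each $r>0$ there is an exactly equivalent generator whose states produce distinct processes, each within distance $r$ of the process of some state of *every* equivalent generator. The distance is a fixed metric for weak convergence. If the family of generated processes is weakly closed, one can take $r=0$; in general one cannot. For closed families we also find the least closed state set, and show that it carries a generator producing every stationary member from a stationary state distribution. Finally, among standard Borel generators that are minimal with $r=0$, we characterize uniqueness up to isomorphism. When it fails, there are continuum many.

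## I. Introduction

A hidden model explains observations through states that nobody sees. Some of these states are forced by the observations, and others are accidents of how the model was written down. For finite models, convex geometry separates the two kinds. Models of dynamical systems, filters and renewal processes usually have infinitely many states, and there the finite procedure need not terminate.

Ay and Crutchfield [1] posed the question in this generality: given a generator, find a minimal one that produces the same set of processes. Their main result [1, Theorem 4.5] offers a generator that admits no further merging of states. Here we construct generators that are minimal in comparison with all equivalent generators, whether or not a transition-preserving map connects them.

### A. Background

Computational mechanics [2] identifies a state with the law of the future that it produces. For a generator $T$ with state space $Q$, the distinct laws produced by single states play the role of causal states.

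The reduction of [1] has two steps. The first passes to the smallest $\sigma$-algebra $\sigma_Q(T)$ of internal events for which $T$ is still a Markov kernel. The second merges states whose transitions agree on it. Theorem 4.5 of [1] asserts that this preserves the set $K$ of generated processes, and that transition-preserving maps from the result to equivalent generators are injective.

That paper notes that the extreme points of $K$ give a lower bound on the state set, but its reduction need not approach the bound. Its authors expect minimal generators to be unique. They also expect their reduction to agree with causal-state reduction beyond the deterministic case.

For Polish output spaces we prove the following.

1. If the alphabet is countable or $Q$ is standard Borel, there are exactly equivalent generators whose state sets decrease to the extreme points of $K$. Each has the injectivity property of [1], and they are minimal against all equivalent generators up to any prescribed positive tolerance.
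2. If $K$ is closed, the lower bound is attained. Attaining it can destroy every stationary state distribution. On the closure of the extreme points, all stationary members of $K$ can be generated in a stationary way.
3. When a standard Borel generator attains the bound, its uniqueness is equivalent to the agreement of the two reductions on the equivalent standard Borel generators that have only extreme states. We give a criterion for this in terms of $K$.

We also show that the two-step reduction can enlarge $K$, so [1, Theorem 4.5] needs an additional hypothesis. The counterexample has a binary alphabet, and our reduction applies to it.

### B. Related Work

For finite stochastic machines, Carlyle [3] merged states with equal output laws and Bacon [4] eliminated states equivalent to mixtures of others. The resulting machines need not be unique; see Even [5] and Paz [6]. Bacon's theorem is the closest predecessor of our result and is its finite case. Starke [7] surveys the early theory of discrete stochastic automata.

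Arbib and Manes [8] and van Heerdt et al. [9] give an abstract form of the underlying construction, which reroutes transitions into a generating set. Theorem 3.3 below is this construction for Markov kernels. The minimization procedure of [9] starts from a finite generating set.

On general measurable spaces, the reduction theories known to us concern quotients by congruences or bisimulations [10–12]. (Daduna [10] also cites a 1973 thesis by Asendorpf on reducing nondiscrete automata, which we have not seen.) Rosas, Boyd and Baltieri [13] stress that such quotients miss linear dependencies between states. Travers and Crutchfield [14] obtain uniqueness for finite $\epsilon$-machines. Löhr [15] studies a different objective, the least state entropy needed for one stationary process.

Our tools come from Choquet theory, including the device of maximizing a strictly convex function over representing measures [16] and the use of martingales to reach extreme points [17]. Integral representation in closed convex sets of probability measures is known [18], as is measurable selection of representing measures in the compact case [19]. Theorem 4.2 combines these ideas with Bacon's. The main further contributions are the reduction without closedness, the results on stationarity, and the link between uniqueness and causal-state reduction.

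### C. Outline

Section II defines the stronger notion of minimality and shows what the two-step reduction misses. Section III develops rules for replacing states by mixtures. Section IV gives three reductions, combines them in Theorem 4.4, and then treats uniqueness and sharpness. The remaining sections interpret and apply the results.

## II. Generators and Minimality

Let $\Delta$ be a Polish space with Borel $\sigma$-algebra $\mathcal D$. Write $\mathbf P(X)$ for the probability measures on $X$, with the weak topology if $X$ is Polish. Put $\Omega=\Delta^{\mathbb N}$ and $M=\mathbf P(\Omega)$. We call the elements of $M$ *processes* and denote the left shift by $\tau$.

For $a\in\Delta$ and $q\in M$, let $a\cdot q=\delta_a\otimes q$ be the process that emits $a$ and then follows $q$. For $p\in M$, let $p_1$ be the law of the first symbol, and $p^a$ the conditional law of the remaining symbols given that the first is $a$.

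A *generator* is a Markov kernel $T$ from a measurable space $(Q,\mathcal Q)$ to $(Q\times\Delta,\mathcal Q\otimes\mathcal D)$. An initial distribution $\mu$ produces a process $G_T(\mu)$. Put $\phi_T(x)=G_T(\delta_x)$, so that $G_T(\mu)=\int\phi_T\,d\mu$. The *image* of $T$ is the convex set $\operatorname{im}G_T$. Generators with the same image are *equivalent*. A generator is *standard Borel* if its state space is.

**Proposition 2.1.** *The map $\phi_T$ is the only measurable $\psi:Q\to M$ such that*
$$\psi(x)=\int a\cdot\psi(x')\;T(x,d(x',a))\qquad\text{for all }x.\tag{1}$$

*Proof.* The Markov property gives (1) for $\phi_T$. Conversely, (1) expresses the probabilities of rectangles of length $n$ through those of length $n-1$. By induction it determines them all. ∎

A measurable map $f$ from the states of $T$ to those of $S$ is *transition-preserving* if $S(f(x),\cdot)=(f\times\mathrm{id})_*T(x,\cdot)$. By Proposition 2.1 it satisfies $\phi_S\circ f=\phi_T$. An *isomorphism* is such a map with a measurable inverse.

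Fix continuous functions $f_k:\Omega\to[0,1]$, $k\ge1$, whose integrals determine weak convergence. For finite signed measures put
$$\|p\|^2=\sum_{k\ge1}2^{-k}p(f_k)^2.$$
Then $\|p-q\|$ metrizes $M$, and $\|p\|\le1$ on $M$. Whenever $p=\int\psi\,d\lambda$ is a mixture of processes,
$$\int\|\psi-p\|^2\,d\lambda=\int\|\psi\|^2\,d\lambda-\|p\|^2.\tag{2}$$

**Definition 2.2.** Let $r\ge0$. A generator $T$ is *$r$-minimal* if $\phi_T$ is injective and
$$\int\|\phi_S(z)-\phi_T(x)\|^2\,\lambda(dz)\le r^2$$
for every equivalent generator $S$ on any measurable space, every state $x$ of $T$, and every $\lambda$ with $G_S(\lambda)=\phi_T(x)$.

Every transition-preserving map out of an $r$-minimal generator is injective, so this strengthens the notion of [1]. Moreover, such a $\lambda$ always exists. Hence for each $x$, every equivalent $S$ has a state $z$ with $\|\phi_S(z)-\phi_T(x)\|\le r$. For $r=0$, the states of $T$ inject into those of every equivalent generator, with their processes preserved.

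**Example 2.3 (One Biased Coin).** Let $Q=[0,1]$. State $x$ emits $1$ with probability $x$, otherwise emits $0$, and moves to state $0$. The two-step reduction changes nothing. Yet the restriction to the states $\{0,1\}$ is equivalent.

**Example 2.4 (Two-Step Reduction Can Enlarge the Image).** Let $\beta$ be the fair-coin measure on $W=\{0,1\}^{\mathbb N}$. Choose $\Theta\subseteq W$ of positive outer measure and of least possible cardinality $\kappa$. Adding its shifts, assume $\tau\Theta\subseteq\Theta$. We need the following fact, proved by a classical Fubini argument (compare [20]):

$(*)$ *A finite measure $\mu$ on all subsets of $\Theta$ that vanishes on the $\beta$-null subsets is zero.*

Well-order $\Theta$ in type $\kappa$. Each segment $\{\theta'\le\theta\}$ has cardinality less than $\kappa$, so it is null and lies in open sets $O_{\theta,k}$ of measure less than $1/k$. The set
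$$H=\bigcap_k\{(\theta',\theta)\in\Theta^2:\theta'\in O_{\theta,k}\}$$
is product measurable. Indeed, its $k$th term is the union over cylinders $J$ of $(J\cap\Theta)\times\{\theta:J\subseteq O_{\theta,k}\}$. Sections of $H$ with $\theta$ fixed are $\mu$-null, and sections with $\theta'$ fixed have $\mu$-null complement. Fubini's theorem gives $\mu(\Theta)^2=0$.

Now give $Q=\Theta$ the $\sigma$-algebra of all subsets, and let $\theta$ emit $\theta_1$ and move to $\tau\theta$. By $(*)$, this generator produces no process absolutely continuous with respect to $\beta$.

However, $T$ is also a kernel for the relative Borel $\sigma$-algebra, which therefore contains $\sigma_Q(T)$. Normalized outer measure is a probability measure $m$ on the relatively Borel sets. Started from $m$, the reduced generator produces an absolutely continuous process. Thus the equality of images in [1, Theorems 4.1 and 4.5] fails here.

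**Problem Statement 2.5.** *When does a generator have an equivalent $r$-minimal generator? When is that generator unique, and can it be run in a stationary state?*

## III. Mixing Rules for Generators

For a convex set $K\subseteq M$, define the *defect* of $p\in K$ by
$$D(p)=\sup\Big\{\sum_i w_i\|q_i-p\|^2\Big\},$$
where the supremum runs over finite convex combinations $p=\sum_iw_iq_i$ with $q_i\in K$. It vanishes exactly on the set $\operatorname{ext}K$ of extreme points. The defect can be computed in any generator with image $K$, which lets us compare unrelated generators.

**Proposition 3.1.** *If $S$ is any generator with image $K$, then*
$$D(p)=\sup\Big\{\int\|\phi_S-p\|^2\,d\lambda:\ G_S(\lambda)=p\Big\}.$$

*Proof.* Given $p=\sum w_iq_i$, choose $\lambda_i$ with $G_S(\lambda_i)=q_i$ and put $\lambda=\sum w_i\lambda_i$. Jensen's inequality gives $\sum w_i\|q_i-p\|^2\le\int\|\phi_S-p\|^2d\lambda$.

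Conversely, let $G_S(\lambda)=p$. Take refining finite partitions that generate the Borel sets of $M$. Let $\psi_n$ be the conditional mean of $\phi_S$, under $\lambda$, given its cell in the $n$th partition. The finitely many values of $\psi_n$ are produced by $S$ from normalized restrictions of $\lambda$, so they lie in $K$. Hence $\int\|\psi_n-p\|^2d\lambda\le D(p)$. For every $k$, martingale convergence gives $\psi_n(f_k)\to\phi_S(f_k)$ almost surely. Dominated convergence finishes the proof. ∎

**Corollary 3.2.** *Let $T$ have image $K$. Then $\operatorname{ext}K\subseteq\phi_T(Q)$. The generator is $r$-minimal if and only if $\phi_T$ is injective and $D\circ\phi_T\le r^2$. In particular, it is $0$-minimal if and only if $\phi_T$ is a bijection onto $\operatorname{ext}K$.*

For probability measures $\nu$ on processes and $\rho$ on process–symbol pairs, put
$$b(\nu)=\int q\,\nu(dq),\qquad c(\rho)=\int a\cdot q\;\rho(d(q,a)).$$
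Let $\rho\in\mathbf P(M\times\Delta)$ have marginal $\rho_\Delta$ and conditional laws $\rho_a$. Uniqueness of disintegration gives
$$c(\rho)=p\iff \rho_\Delta=p_1\ \text{ and }\ b(\rho_a)=p^a\text{ for }p_1\text{-almost all }a.\tag{3}$$

**Theorem (Rerouting) 3.3.** *Let $K\subseteq M$ carry a $\sigma$-algebra $\Sigma$ containing its relatively Borel sets, and let $C\in\Sigma$. Suppose that:*

1. *$b(\nu)\in K$ for every probability measure $\nu$ on $\Sigma$;*
2. *$U$ is a Markov kernel from $K$ to $K\times\Delta$ with $c(U(p,\cdot))=p$ for all $p$;*
3. *$\Lambda$ is a Markov kernel from $K$ to $C$ with $b(\Lambda(p,\cdot))=p$ for all $p$.*

*Then*
$$S(p,\cdot)=\int\Lambda(q,\cdot)\otimes\delta_a\;U(p,d(q,a))$$
*is a generator on $C$ with $\phi_S=\mathrm{id}$ and image $K$.*

*Proof.* We have
$$c(S(p,\cdot))=\int a\cdot b(\Lambda(q,\cdot))\,U(p,d(q,a))=p.$$
Proposition 2.1 gives $\phi_S=\mathrm{id}$, and so $G_S=b$. The image is contained in $K$ by condition 1 and contains $K$ by condition 3. ∎

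**Proposition 3.4.** *The maps $b:\mathbf P(M)\to M$ and $c:\mathbf P(M\times\Delta)\to M$ are continuous, and preimages of compact sets are compact. In particular, they send closed sets to closed sets. If $L\subseteq M$ is closed and convex, then $b(\mathbf P(L))\subseteq L$.*

*Proof.* For bounded continuous $f$, the functions $q(f)$ and $(a\cdot q)(f)$ are bounded and continuous. This gives continuity.

Let $\mathcal C\subseteq M$ be compact. By Prokhorov's theorem there are compact $\Omega_j\subseteq\Omega$ with $p(\Omega\setminus\Omega_j)\le4^{-j}$ for all $p\in\mathcal C$. The set
$$\{q:\ q(\Omega\setminus\Omega_j)\le2^{-j}\text{ for all }j\ge k\}$$
is closed and tight, hence compact. By Markov's inequality it has $\nu$-measure at least $1-2^{1-k}$ whenever $b(\nu)\in\mathcal C$. So $b^{-1}(\mathcal C)$ is tight and closed, hence compact.

If $c(\rho)\in\mathcal C$, the $M$-marginal of $\rho$ lies in $b^{-1}(\tau_*\mathcal C)$ and its $\Delta$-marginal lies in $\{p_1:p\in\mathcal C\}$. Thus $c^{-1}(\mathcal C)$ is compact too.

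Finally, averages of independent samples from $\nu\in\mathbf P(L)$ lie in $L$ and converge almost surely to $b(\nu)$. ∎

To construct the kernels we use four standard results.

- **(S1)** A Borel map from a standard Borel space to a Polish space has a universally measurable image, and a universally measurable right inverse on that image [21, 18.1 and 21.10].
- **(S2)** A Borel subset of a product of two Polish spaces whose vertical sections are all nonempty and compact contains the graph of a Borel map [21, 18.18].
- **(S3)** On Polish spaces, compositions of universally measurable maps are universally measurable. So is $\nu\mapsto\nu(H)$ for each universally measurable set $H$ [22, §7.7].
- **(S4)** A Borel family of probability measures on a product of two Polish spaces has conditional distributions that are jointly Borel in the parameter and the conditioning variable [22, Proposition 7.27].

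## IV. Reductions of Generators

Our first reduction needs no topological assumption on the image. We split a process into a mixture as long as its defect is large. Each split uses up a fixed amount of a bounded total variance, so the splitting stops after finitely many steps. No limit point outside the image is needed.

**Theorem (Mixture Reduction) 4.1.** *Let $T$ have image $K$, and consider either of these cases:*

*(a) $\Delta$ is countable and $A=K$;*

*(b) $T$ is standard Borel and $A=\phi_T(Q)$.*

*For every $r>0$, the set $C_r=\{q\in A:D(q)\le r^2\}$ carries an $r$-minimal generator $T_r$ with $\phi_{T_r}=\mathrm{id}$ and image exactly $K$. Its events are all subsets in case (a), and the universally measurable subsets in case (b). As $r\downarrow0$, the sets $C_r$ decrease to $\operatorname{ext}K$.*

*Proof.* Put $B=\{p\in K:D(p)>r^2\}$.

**1. One split.** We construct a $\sigma$-algebra $\Sigma$ on $K$ containing $A$ and $B$, and a measurable choice $p\mapsto\mu_p\in\mathbf P(Q)$ with $G_T(\mu_p)=p$. We also construct a kernel $U$ as in Theorem 3.3, and a kernel $R$ from $K$ to $A$ such that
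$$b(R(p,\cdot))=p\quad(p\in K),\qquad \int\|q-p\|^2R(p,dq)>r^2\quad(p\in B).\tag{4}$$

In case (a), let $\Sigma$ consist of all subsets and choose $\mu_p$ arbitrarily. For $p\in B$, let $R(p,\cdot)$ be a finite decomposition witnessing $D(p)>r^2$. Elsewhere let it be $\delta_p$. If $p_1(a)>0$, then $T$ produces $p^a$ from the conditional law of its next state given $a$, so $p^a\in K$. Put
$$U(p,\cdot)=\sum_{a:\,p_1(a)>0}p_1(a)\,\delta_{(p^a,a)}.$$

In case (b), the map $G_T$ is Borel. By Proposition 3.1, $B$ is the image under $G_T$ of the Borel set
$$V=\Big\{\mu:\int\|\phi_T-G_T(\mu)\|^2d\mu>r^2\Big\}.$$
By (S1), the sets $K$, $A$ and $B$ are universally measurable. Let $\Sigma$ consist of the universally measurable subsets of $K$. Apply (S1) to $G_T|_V$ for $p\in B$, and to $G_T$ for the remaining $p$. This gives a $\Sigma$-measurable choice of $\mu_p$, with $\mu_p\in V$ for $p\in B$. Put
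$$R(p,\cdot)=(\phi_T)_*\mu_p,\qquad U(p,\cdot)=(\phi_T\times\mathrm{id})_*\int T(x,\cdot)\,\mu_p(dx),$$
extended to universally measurable sets by completion. These measures are carried by $A$ and $A\times\Delta$, respectively. They form kernels by (S3), since sets in $\Sigma\otimes\mathcal D$ are universally measurable. Equation (4) holds by construction, and (1) gives $c(U(p,\cdot))=p$.

**2. No new processes.** In both cases, if $\nu$ is a probability measure on $\Sigma$, then $\mu=\int\mu_p\,\nu(dp)$ is a probability measure on $\mathcal Q$. Hence $b(\nu)=G_T(\mu)\in K$.

**3. Repeated splitting.** Run the Markov chain $(X_n)$ with kernel $R$ from $X_0=p$, and let
$$N=\min\{n\ge1:X_n\notin B\}.$$
For $n\ge1$, equations (2) and (4) give
$$\mathbb E\|X_{n+1}\|^2-\mathbb E\|X_n\|^2=\mathbb E\|X_{n+1}-X_n\|^2\ge r^2\Pr\{N>n\}.$$
Summing yields $\mathbb EN\le1+r^{-2}$. Thus $N$ is almost surely finite, and $X_N\in A\setminus B=C_r$.

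Let $\Lambda(p,\cdot)$ be the law of $X_N$. It is a kernel, being a countable sum of compositions of restrictions of $R$. For each Borel $H\subseteq\Omega$, the sequence $X_n(H)$ is a bounded martingale. Optional stopping therefore gives $b(\Lambda(p,\cdot))=p$.

Theorem 3.3 now supplies $T_r$. Corollary 3.2 gives its $r$-minimality and the identity $\bigcap_{r>0}C_r=\operatorname{ext}K$. ∎

To reach $r=0$ we allow limits. Call a nonempty closed convex set $L\subseteq M$ *stable* if $L\subseteq c(\mathbf P(L\times\Delta))$.

**Theorem (Extreme-State Reduction) 4.2.** *The closure of the image of any generator is stable. If $L$ is stable, then $E=\operatorname{ext}L$ is Polish and carries a Borel generator with $\phi=\mathrm{id}$ and image $L$. This generator is $0$-minimal.*

*Proof.* Let $L$ be the closure of an image $K$. The set $c(\mathbf P(L\times\Delta))$ contains $K$ by (1) and is closed by Proposition 3.4. So $L$ is stable.

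Now let $L$ be any stable set. By Proposition 3.4 and (S2), there is a Borel choice of $U(p,\cdot)\in\mathbf P(L\times\Delta)$ with $c(U(p,\cdot))=p$. This is a generator on $L$ with $\phi_U=\mathrm{id}$ and image $L$.

The function $v(\nu)=\int\|q\|^2\nu(dq)-\|b(\nu)\|^2$ is continuous. By Propositions 3.1 and 3.4, the defect in $L$ is
$$D(p)=\max\{v(\nu):\nu\in\mathbf P(L),\ b(\nu)=p\}.\tag{5}$$
Each set $\{D\ge t\}=b(\{\nu\in\mathbf P(L):v(\nu)\ge t\})$ is closed. Thus $D$ is Borel, and $E=\{D=0\}$ is a $G_\delta$ set, hence Polish.

Use (S2) to choose a Borel maximizer $\Lambda(p,\cdot)$ in (5). The two-step law $\Lambda^2(p,\cdot)$ also has barycenter $p$, so (2) gives
$$D(p)\ge v(\Lambda^2(p,\cdot))=D(p)+\int D(q)\,\Lambda(p,dq).$$
Hence $\Lambda(p,E)=1$. Apply Theorem 3.3 and Corollary 3.2. ∎

A state distribution is *stationary* if the internal transitions preserve it. In a finite generator, any stationary output process can be obtained from a stationary state distribution by averaging. That argument is unavailable here, because $E$ need not be closed and the transitions need not be continuous. We instead average joint laws of transitions, and change the generator accordingly.

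**Theorem (Stationary Reduction) 4.3.** *Let $L$ be stable and let $F$ be the closure of $\operatorname{ext}L$.*

1. *If a generator $T$ has image dense in $L$, then $F\subseteq\overline{\phi_T(Q)}$.*
2. *There is a single Borel generator $S$ on $F$, with $\phi_S=\mathrm{id}$ and image $L$, that produces every stationary process in $L$ from a stationary state distribution.*

*Proof.* For the first claim, $b(\mathbf P(\overline{\phi_T(Q)}))$ is closed and contains the image of $T$, so it contains $L$. By (5), an extreme point is the barycenter of no measure on $L$ except its own point mass. It therefore lies in $\overline{\phi_T(Q)}$.

For the second claim, let $S_0$ be the generator obtained from Theorem 3.3 with $C=F$ and the kernels $U,\Lambda$ of the preceding proof. We modify it in three steps.

**1. One stationary process.** For stationary $P\in L$, let $\Gamma_P$ be the set of laws $\rho$ of triples $(x,q,a)\in F\times F\times\Delta$ with two properties. First, $x$ and $q$ have a common law with barycenter $P$. Second,
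$$\int g(x)\,\big[x(f_k)-(a\cdot q)(f_k)\big]\,d\rho=0\tag{6}$$
for all $k$ and all bounded continuous $g$.

These conditions are closed in $(P,\rho)$. Taking $g=1$ shows that $a$ has law $P_1$. Since $b^{-1}(P)$ is compact, $\Gamma_P$ is compact.

To see that it is nonempty, run $S_0$ from $\Lambda(P,\cdot)$, with states $X_n$ and outputs $Y_n$. The law of $X_n$ has barycenter $\tau^n_*P=P$. The laws of $(X_n,X_{n+1},Y_{n+1})$ are therefore tight, and they satisfy (6). Any limit point of their Cesàro means has equal first and second marginals and lies in $\Gamma_P$.

By (S2) and (S4), choose $\rho_P\in\Gamma_P$ in a Borel way and write
$$\rho_P(d(x,q,a))=\pi_P(dx)\,h(P,x,d(q,a)),$$
with $h$ jointly Borel. Equation (6) says that $c(h(P,x,\cdot))=x$ for $\pi_P$-almost all $x$.

**2. All ergodic processes at once.** For $x\in F$, put
$$\bar x=\lim_n\frac1n\sum_{j<n}\tau^j_*x$$
on the Borel set where this limit exists. Define $S(x,\cdot)=h(\bar x,x,\cdot)$ if $\bar x$ exists, is a stationary member of $L$, and satisfies $c(h(\bar x,x,\cdot))=x$. Otherwise put $S(x,\cdot)=S_0(x,\cdot)$.

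Then $S$ is Borel, and $c(S(x,\cdot))=x$ for every $x$. So $\phi_S=\mathrm{id}$, and $S$ has the same image $L$ as $S_0$.

Let $P\in L$ be ergodic. By Birkhoff's theorem, $P$ is carried by the sequences along which the time average of each $f_k$ tends to $P(f_k)$. Since $b(\pi_P)=P$, the same set carries $\pi_P$-almost every $x$. Dominated convergence gives $\bar x=P$ for these $x$. Hence $S(x,\cdot)=h(P,x,\cdot)$ for $\pi_P$-almost all $x$, and $\pi_P$ is stationary for $S$.

**3. Nonergodic processes.** Let $P\in L$ be stationary, with ergodic decomposition $P=\int P_\omega\,P(d\omega)$. It suffices to show that $P_\omega\in L$ almost surely. Then $\int\pi_{P_\omega}\,P(d\omega)$ is stationary for $S$ and produces $P$.

Let $I$ be a shift-invariant event with $P(I)>0$. Choose events $I_n$, depending on the first $n$ symbols, with $P(I_n\triangle I)\to0$. For large $n$, the process $\tau^n_*P(\cdot\mid I_n)$ lies in $L$, because $S_0$ produces it from the law of $X_n$ given $I_n$. These processes converge in total variation to $P(\cdot\mid I)$, since the latter is stationary. So $P(\cdot\mid I)\in L$.

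Now take a closed $\|\cdot\|$-ball disjoint from $L$, and let $I$ be the event that $P_\omega$ lies in it. If $P(I)>0$, then $P(\cdot\mid I)$ lies in the ball by convexity, a contradiction. Countably many such balls cover $M\setminus L$. ∎

The three reductions give our main result.

**Theorem (Minimal Generators) 4.4.** *Let $T$ be a generator with Polish output space and image $K$.*

1. *If the alphabet is countable or $T$ is standard Borel, then $T$ has an equivalent $r$-minimal generator for every $r>0$.*
2. *With no assumption on the state space, $\overline K$ is the image of a $0$-minimal standard Borel generator. This generator is equivalent to $T$ when $K$ is closed. In particular, this holds when $Q$ is compact metric and $x\mapsto T(x,\cdot)$ is weakly continuous.*
3. *Among generators with image dense in $\overline K$, there is a least possible closure of the set of processes produced by single states. It is the closure of $\operatorname{ext}\overline K$. It carries a generator with image $\overline K$ that produces every stationary member of $\overline K$ from a stationary state distribution.*
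4. *If $T$ is standard Borel and $\operatorname{ext}K$ is Borel, as it is for countable $Q$, then an equivalent $0$-minimal generator exists if and only if each $\phi_T(x)$ is the barycenter of a probability measure on $\operatorname{ext}K$.*

*Proof.* Parts 1–3 follow from Theorems 4.1–4.3. In the compact case, induction in (1) shows that $\phi_T(x)(g_1\otimes\cdots\otimes g_n)$ is continuous in $x$ for bounded continuous $g_i$. So $\phi_T$ and $G_T$ are continuous, and $K=G_T(\mathbf P(Q))$ is compact.

In part 4, necessity follows from Corollary 3.2. For sufficiency, apply (S1) to $b$ on $\mathbf P(\operatorname{ext}K)$. This gives a barycenter-preserving kernel from $\phi_T(Q)$ to $\operatorname{ext}K$. Precede it with the kernel $R$ from case (b) of Theorem 4.1, and apply Theorem 3.3 with the $\Sigma$ and $U$ constructed there. ∎

The states of a $0$-minimal generator are determined by its image. The next theorem says when its transitions are determined too.

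**Theorem (Uniqueness) 4.5.** *Let $T$ be a $0$-minimal standard Borel generator with image $K$, and put $E=\operatorname{ext}K$. The following are equivalent.*

*(a) Every equivalent $0$-minimal standard Borel generator is isomorphic to $T$.*

*(b) For each $e\in E$ and $e_1$-almost every $a$, exactly one probability measure on $E$ has barycenter $e^a$.*

*(c) For every equivalent standard Borel generator $S$ with $\phi_S$ taking values in $E$, the two-step reduction of [1] merges two states exactly when they produce the same process.*

*If these conditions fail, the equivalent $0$-minimal standard Borel generators form exactly continuum many isomorphism classes.*

*Proof.* By the Lusin–Souslin theorem, an injective Borel map between standard Borel spaces is a Borel isomorphism onto a Borel set. So $E$ is Borel, and we may transport $T$ and every generator in (a) to $E$, with $\phi=\mathrm{id}$. Isomorphisms preserve $\phi$, so two such generators are isomorphic only if they are equal. By Proposition 2.1, the isomorphism classes correspond to the Borel kernels $S$ on $E$ with $c(S(e,\cdot))=e$ for all $e$.

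**1. Condition (b) is equivalent to:**

(b′) *For each $e\in E$, exactly one $\rho\in\mathbf P(E\times\Delta)$ has $c(\rho)=e$.*

Equation (3) shows that (b) implies (b′). For the converse, apply (S1) to the map $(\nu,\nu')\mapsto b(\nu)$ on the Borel set
$$\{(\nu,\nu')\in\mathbf P(E)^2:\ \nu\ne\nu',\ b(\nu)=b(\nu')\}.$$
It shows that the processes with several representing measures form a universally measurable set, on which two different representing measures can be chosen measurably. If (b) fails at $e$, then $e^a$ lies in this set with positive probability. For those $a$, substitute the first or the second choice for the conditional law of $T(e,\cdot)$ given $a$. By (3), this produces two different solutions of $c(\rho)=e$.

**2. Conditions (a) and (b′) are equivalent.** Clearly (b′) implies (a). If (b′) fails at $e$, the solutions contain a segment. Varying the single row $T(e,\cdot)$ along it gives continuum many kernels. There are at most continuum many Borel kernels in all.

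**3. Conditions (b′) and (c) are equivalent.** Let $S$ be a generator on $Z$. By Proposition 2.1, its restriction to $\sigma_Z(S)$ has the same map $\phi_S$. Thus $\phi_S$ is $\sigma_Z(S)$-measurable, and by (1) merged states produce the same process.

Assume (b′) and let $S$ be as in (c). Then (1) forces
$$(\phi_S\times\mathrm{id})_*S(z,\cdot)=T(\phi_S(z),\cdot).$$
So $S$ is a kernel for the $\sigma$-algebra generated by $\phi_S$, which must equal $\sigma_Z(S)$. States with the same process have the same transitions on it, and they are merged.

Conversely, assume (c). Let $S$ be a Borel generator on $E$ with $\phi_S=\mathrm{id}$. The disjoint union of $S$ and $T$ has image $K$, so the reduction merges the two copies of each $e$. Their transitions then agree after applying $\phi\times\mathrm{id}$, which says that $S(e,\cdot)=T(e,\cdot)$. Thus (a) holds, and with it (b′). ∎

Condition (b) holds if $G_T$ is injective. It also holds if $T$ is unifilar, meaning that the state and the emitted symbol determine the next state, because $e^a$ is then extreme.

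The following examples show that the restrictions in these theorems are needed.

**Examples 4.6.**

**1. Positive tolerance and the weak metric.** Let $K$ consist of the binary processes absolutely continuous with respect to $\beta$. It is the image of a standard Borel generator. The states are these laws, viewed as densities in $L^1(\beta)$, and $p$ emits $a$ with probability $p_1(a)$ and moves to $p^a$.

Conditioning on the first $n$ symbols writes each $p\in K$ as a mixture of members of $K$ whose first $n$ symbols are deterministic. By Theorem 3.3, those members carry an equivalent generator $S_n$.

Since $p$ has no atoms, the decomposition is nontrivial for large $n$. So $K$ has no extreme points, and no equivalent generator is $0$-minimal. Moreover, every state $q$ of $S_n$ satisfies
$$\sup_H|p(H)-q(H)|\ge1-\max_{|w|=n}p([w]),$$
where $[w]$ is the cylinder of the word $w$. The right side tends to $1$. Thus Theorem 4.4(1) fails for total variation distance at every tolerance less than $1$.

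**2. Minimality can exclude stationarity.** Let $\Delta=\{-1,1\}$, and let $\beta$ now denote the law of fair signs. The states are $\infty$ and the pairs $(n,s)$ with $n\ge1$ and $s=\pm1$.

- State $\infty$ emits a fair sign and stays.
- With probability $1/(n+1)$, state $(n,s)$ emits $s$ and moves to $\infty$. Otherwise it emits a fair sign and moves to $(n+1,s)$.

This kernel is weakly continuous on the one-point compactification, so its image $K$ is closed. The distribution $\delta_\infty$ is stationary and produces $\beta$.

From $(n,s)$, the forced symbol comes after time $j$ with probability $n/(n+j)$. Hence
$$\phi_T(n,s)=(1+su_n)\beta,\qquad u_n(y)=\sum_{k\ge1}\Big(\frac n{n+k-1}-\frac n{n+k}\Big)y_k.$$
So $K$ consists of the processes $P_\alpha=(1+\sum_n\alpha_nu_n)\beta$ with $\sum_n|\alpha_n|\le1$. For $j\ge0$,
$$\sum_{k>j}\int y_k\,dP_\alpha=\sum_n\frac{n\alpha_n}{n+j}=\int_0^1t^j\sum_nn\alpha_nt^{n-1}\,dt.$$
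An integrable function on $[0,1]$ is determined by its moments, so $P_\alpha$ determines $\alpha$. The dependence is Borel by the Lusin–Souslin theorem. Thus $K$ is affinely isomorphic to the unit ball of $\ell^1$. Its extreme points are the $\phi_T(n,s)$, and their closure adds only $\beta$.

Let $S$ be any equivalent generator, and write $\phi_S(z)=P_{\alpha(z)}$. Shifting $P_\alpha$ moves the coefficient $\alpha_n$ to position $n+1$ and multiplies it by $n/(n+1)$. Equation (1) therefore gives
$$\int\alpha_{n+1}(z')\,S(z,d(z',a))=\frac n{n+1}\,\alpha_n(z).$$
If $\pi$ is stationary and $m_n=\int|\alpha_n|\,d\pi$, it follows that $(n+1)m_{n+1}\ge nm_n$. Since $\sum_nm_n\le1$ and the harmonic series diverges, every $m_n$ is zero.

So $\pi$ is carried by states producing $\beta$, which is not extreme. For $r^2<D(\beta)$, *no equivalent $r$-minimal generator has any stationary distribution*. The closure in Theorem 4.3 is therefore necessary.

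Uniqueness also fails. Deleting $\infty$ and rerouting its incoming transitions equally to $(j,1)$ and $(j,-1)$ gives a different $0$-minimal generator for each $j$.

**3. Theorem 4.4(1) needs a hypothesis.** Take $W$, $\Theta$ and $m$ from Example 2.4. Let $\Delta=W\times\{-1,1\}$ and $Q=\Theta\times\{-1,0,1\}$. Events are relatively Borel on layer $0$ and arbitrary on the other two layers.

State $(\theta,t)$ emits the label $\theta$ together with a sign of mean $t$, and moves to $(\theta,0)$. Call its process $P_{\theta,t}$. The same description defines $P_{\theta,t}$ for all $\theta\in W$ and $t\in[-1,1]$.

Let $S$ be equivalent. Run it to produce the process that $T$ produces from $m$ on layer $0$. All outputs carry the same random label $\vartheta$, whose law is absolutely continuous. Let $Z_1$ be the state after one step. Almost surely, $\phi_S(Z_1)$ is a member of $K$ with constant label $\vartheta$. It therefore equals $P_{\vartheta,t}$, where $t=t(Z_1)$ is the mean of its first sign.

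Suppose that $t>0$ with positive probability, and start $S$ from the law of $Z_1$ given this event. The resulting process has an absolutely continuous label and a first sign of positive mean. To produce it, $T$ would need a nonzero measure on layer $1$ that vanishes on null sets, contradicting $(*)$. The same argument excludes $t<0$.

Thus $S$ has a state producing some $P_{\theta,0}=\frac12(P_{\theta,1}+P_{\theta,-1})$. Its defect is at least
$$\tfrac14\min_{\theta\in W}\|P_{\theta,1}-P_{\theta,-1}\|^2,$$
which is positive by compactness. For small $r$, no equivalent generator is $r$-minimal.

## V. Discussion

The defect measures how much a generator with image $K$ can know about the future beyond the law $p$ that it produces. By Proposition 3.1 this amount is the same in all equivalent generators. Reducing it within one generator therefore gives a comparison with all of them.

The tolerance $r$ enters only that comparison. The set of generated processes is preserved exactly. For a finite alphabet one can take the $f_k$ to be the indicators of words. Given a word length and an accuracy, a small enough $r$ then ensures that each remaining state has a counterpart in every equivalent generator, with the same word probabilities up to that length and accuracy.

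As in [1, Problem 2.4], minimality is relative to generators with the same image. We do not minimize state entropy, and we do not compare with generators that produce additional processes. The constructions use selection theorems and are not algorithms.

## VI. Application Areas

**Channels and controlled systems.** Consider a machine with kernels $T_i$, indexed by a countable set of inputs. Fix probabilities $w_i>0$, and form the generator that draws $i$ with probability $w_i$, applies $T_i$, and outputs both $i$ and the emitted symbol. Dividing its word probabilities by the products of the $w_i$ recovers the input–output behavior of the machine.

In any generator whose image lies in the closure of this one's, every state draws $i$ with probability $w_i$. That generator again comes from a machine with inputs. Our theorems therefore apply to such machines, with equivalence meaning equality of their sets of input–output behaviors.

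**Modeling from observations.** The reverse problem of [1] starts from a single process $P$. By (3) and Proposition 3.4, a nonempty closed convex set $L$ is stable exactly when $p^a\in L$ for every $p\in L$ and $p_1$-almost every $a$. This is the analogue of Heller's invariant-cone condition [23].

The space $M$ is stable, and stability passes to nonempty countable intersections. By the Lindelöf property, the intersection $L_P$ of all stable sets containing $P$ is a countable intersection, so it is stable. Theorem 4.2 then gives a $0$-minimal generator built from $P$ alone, whose image lies in the closure of the image of every generator of $P$. For stationary $P$, Theorem 4.3 gives a stationary version on the closure of its state set.

## VII. Conclusion

Replacing states by mixtures strengthens the reduction of [1] to a comparison with every equivalent generator. For Polish outputs, the comparison holds to any positive tolerance when the alphabet is countable or the state space is standard Borel. It holds exactly when the image is closed. Exact minimality guarantees neither uniqueness nor stationarity: Theorem 4.5 decides the first for standard Borel generators, and Theorem 4.3 restores the second for closed images by adding limit states. We leave open the characterization of exact minimality when the extreme points do not form a Borel set.

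## References

1. N. Ay and J. P. Crutchfield, Reductions of hidden information sources, arXiv:math/0405425 (2004).
2. J. P. Crutchfield and K. Young, Inferring statistical complexity, *Phys. Rev. Lett.* 63 (1989), 105–108.
3. J. W. Carlyle, Reduced forms for stochastic sequential machines, *J. Math. Anal. Appl.* 7 (1963), 167–175.
4. G. C. Bacon, Minimal-state stochastic finite-state systems, *IEEE Trans. Circuit Theory* 11 (1964), 307–308.
5. S. Even, Comments on the minimization of stochastic machines, *IEEE Trans. Electronic Computers* 14 (1965), 634–637.
6. A. Paz, *Introduction to Probabilistic Automata*, Academic Press, 1971.
7. P. H. Starke, Theory of stochastic automata, *Kybernetika* 2, no. 6 (1966).
8. M. A. Arbib and E. G. Manes, Fuzzy machines in a category, *Bull. Austral. Math. Soc.* 13 (1975), 169–210.
9. G. van Heerdt, J. Moerman, M. Sammartino and A. Silva, A (co)algebraic theory of succinct automata, arXiv:1905.05519.
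10. H. Daduna, On the structure of general stochastic automata, *RAIRO Inform. Théor.* 15 (1981), 287–302.
11. V. Danos, J. Desharnais, F. Laviolette and P. Panangaden, Bisimulation and cocongruence for probabilistic systems, *Inform. Comput.* 204 (2006), 503–523.
12. E.-E. Doberkat, Congruences for stochastic automata, *Rend. Istit. Mat. Univ. Trieste* 53 (2021), Art. 27.
13. F. E. Rosas, A. Boyd and M. Baltieri, AI in a vat: Fundamental limits of efficient world modelling for agent sandboxing and interpretability, arXiv:2504.04608.
14. N. F. Travers and J. P. Crutchfield, Equivalence of history and generator $\epsilon$-machines, arXiv:1111.4500.
15. W. Löhr, Predictive models and generative complexity, *J. Syst. Sci. Complex.* 25 (2012), 30–45.
16. R. R. Phelps, *Lectures on Choquet's Theorem*, 2nd ed., Springer, 2001.
17. G. A. Edgar, A noncompact Choquet theorem, *Proc. Amer. Math. Soc.* 49 (1975), 354–358.
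18. J. Štěpán, A noncompact Choquet theorem, *Comment. Math. Univ. Carolin.* 25 (1984), 73–89.
19. M. Rao, Measurable selection of representing measures, *Quart. J. Math. Oxford* 22 (1971), 571–572.
20. E. Grzegorek, Solution of a problem of Banach on $\sigma$-fields without continuous measures, *Bull. Acad. Polon. Sci. Sér. Sci. Math.* 28 (1980), 7–10.
21. A. S. Kechris, *Classical Descriptive Set Theory*, Springer, 1995.
22. D. P. Bertsekas and S. E. Shreve, *Stochastic Optimal Control: The Discrete Time Case*, Academic Press, 1978.
23. A. Heller, On stochastic processes derived from Markov chains, *Ann. Math. Statist.* 36 (1965), 1286–1291.
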